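# Exact Asynchronous Multi-Agent Primal-Dual Optimization: Sharp Conditions on Delays and Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the cloud-based asynchronous primal-dual algorithm of Hale, Nedić and Egerstedt converges. Its existing rate estimates contain additive errors, require agreement on the dual variable, and rely on a contraction that convexity does not supply. We prove an estimate with no additive error for every regularized convex problem and every totally asynchronous schedule, without dual agreement. For suitable constant stepsizes it gives geometric convergence whenever the schedule's epoch lengths are uniformly integrable, and this condition is shown to be necessary. It holds almost surely for stationary ergodic in-order schedules, with no moment assumption on the delays. For arbitrary epoch lengths and a synchronized dual variable, convergence is exact once the primal regularization exceeds $(\sqrt N-1)/2$ times the curvature of the coupling among the $N$ agents. This threshold is sharp whenever $N$ is a perfect square.

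## I. Introduction

Robot teams, power grids and communication networks optimize shared objectives under shared constraints. Their members compute at different speeds and communicate over links whose delays may have no known bound. It therefore matters how much asynchrony an optimization algorithm can tolerate.

Hale, Nedić and Egerstedt [1] proposed a simple algorithm for this setting. Each agent takes projected gradient steps in its own block of a Tikhonov-regularized Lagrangian, and a cloud computer updates the dual variable. Theorems 1 and 2 of [1] bound the errors by a geometric term plus additive terms. The additive terms persist unless the number of communication cycles between dual updates tends to infinity. The theorems also require all agents to hold the same dual value.

These estimates rest on a block-maximum-norm contraction, which Proposition 2 of [1] asserts for every positive regularization. Its proof uses Lemma 4 of [1], according to which the induced block-maximum norm of a matrix is at most its spectral norm. That inequality is false: for the matrix with rows $(1,1)$ and $(0,0)$, the two norms are $2$ and $\sqrt2$. We show that the algorithm can in fact fail to converge under Assumptions 1–6 of [1]. A convergence theorem for it must therefore restrict either the schedules or the problems.

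This paper finds the sharp restriction of each kind and removes the additive errors in both cases.

- **All problems.** Suitable constant stepsizes exist for every regularized convex problem if and only if the epoch lengths of the schedule are uniformly integrable (Theorem 1, Corollary 1 and Theorem 4). Sufficiency needs no diagonal dominance, delay bound, dual agreement, or waiting by the cloud.
- **All schedules.** In the timing model of [1], one cycle per dual update gives exact geometric convergence if the primal regularization exceeds an explicit threshold (Theorem 2). The threshold is sharp for a square number of fully coupled agents (Theorem 3).

Both restrictions disappear if each agent limits the number of steps it takes per dual update (Corollary 2).

The closest later work is that of Hendrickson and Hale [4], who distribute the dual updates. They assume a diagonally dominant Hessian and dual agreement, and their bound retains additive terms. Diagonal dominance also underlies the totally asynchronous methods of [5], [6], following [2], [3]. Without it, the usual hypothesis is a bound on the delays [7]–[9]. Unbounded delays have been treated using tail or moment conditions, or stepsizes that vary with time or delay [10]–[12]. The consensus methods of [13] tolerate total asynchrony, but each agent updates a full decision vector and the limit is inexact.

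Several of our tools are borrowed. The sum of primal and dual gaps is the potential of Hong and Luo [14]. Charging stale information to recent movement follows [2, Section 7.5] and [7], and similar epochs appear in [13]. Offsetting rare long delays against frequent short ones is familiar from switched systems [15]. Our counterexamples adapt the sign-matching idea of Chazan and Miranker [3].

Section II states the problem, and Section III describes the algorithm and its schedules. Section IV proves the convergence rates, and Section V shows that their hypotheses are sharp. Section VI treats random schedules, and Section VII concludes.

## II. Multi-Agent Optimization

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi_Y$ is the projection onto $Y$.

### A. Problem Statement

Agent $i\in\{1,\dots,N\}$ controls $x_i\in X_i\subset\mathbb R^{n_i}$, and $X=X_1\times\dots\times X_N$.

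**Problem 1.** Minimize $f(x)=c(x)+\sum_i f_i(x_i)$ over $x\in X$, subject to $g(x)\le0$, where $g=(g_1,\dots,g_m)$.

We use the hypotheses of [1].

**Assumption 1.** Each $X_i$ is nonempty, compact and convex. The functions $f_i$, $c$ and $g_j$ are convex and $C^2$ on a neighborhood of $X$. Some $\bar x\in X$ has $g(\bar x)<0$. ◊

### B. Tikhonov Regularization

For $\alpha>0$ and $\beta\ge0$, let
$$L(x,\mu)=f(x)+\tfrac\alpha2\|x\|^2+\mu^Tg(x)-\tfrac\beta2\|\mu\|^2 .$$
Let $x^*(\mu)$ minimize $L(\cdot,\mu)$ over $X$, and let $d(\mu)$ be the minimum value. By Slater's condition, $d$ attains its maximum $d^*$ over $\mathbb R^m_+$ on a bounded set $\hat M$. The saddle points form a set $\{\hat x\}\times\hat M$, and $x^*(\mu)=\hat x$ on $\hat M$.

Fix a compact convex $M$ with $\hat M\subset M\subset\mathbb R^m_+$, such as the set in [1, Lemma 1]. Choose constants such that, on $X\times M$,
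$$\|\nabla^2f_i\|\le L_f,\qquad \|\nabla_x^2(c+\mu^Tg)\|\le L_c,\qquad\|\nabla g\|\le M_g,$$
with $M_g>0$. Put $L_p=\alpha+L_f+L_c$ and $L_d=\beta+M_g^2/\alpha$.

**Lemma 1.** The map $x^*$ is $(M_g/\alpha)$-Lipschitz. The function $d$ is concave, and its gradient $\nabla d(\mu)=g(x^*(\mu))-\beta\mu$ is $L_d$-Lipschitz.

*Proof:* The first claim is in [17, Lemma 4.1]. The rest follows from it and Danskin's theorem. ∎

**Assumption 2.** For some $\sigma>0$ with $\sigma\ge\beta$, every $\mu\in M$ satisfies $d^*-d(\mu)\ge\frac\sigma2\operatorname{dist}(\mu,\hat M)^2$. ◊

When $\beta>0$, as in [1], this holds automatically with $\sigma=\beta$. We state it separately because it can also hold without dual regularization, by a classical error-bound argument (cf. [16]).

**Proposition 1.** Assumption 2 holds if $\beta=0$, $g$ is affine and $X$ is a polytope.

*Proof:* Absorb $\frac\alpha2\|x\|^2$ into $f$, and write $g(x)=Ax-b$ and $X=\{x:A'x\le b'\}$. For $\mu\in M$ and $x=x^*(\mu)$, there is $\lambda\ge0$ with $\nabla f(x)+A^T\mu+A'^T\lambda=0$ and $\lambda^T(b'-A'x)=0$. Since $d^*=f(\hat x)$, strong convexity gives
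$$h:=d^*-d(\mu)\ge\tfrac\alpha2\|x-\hat x\|^2+\mu^T(b-A\hat x)+\lambda^T(b'-A'\hat x).$$
All three terms are nonnegative. Hence $(\mu,\lambda)$ violates the linear KKT system for multipliers at $\hat x$ by at most $L_p\sqrt{2h/\alpha}+h$. By Hoffman's theorem [18], the distance to the solution set of a fixed consistent linear system is at most a constant times the violation. As $h$ is bounded on $M$, we get $\operatorname{dist}(\mu,\hat M)=O(\sqrt h)$. ∎

If $n$ lies in the normal cone of $M$ at $\mu$, concavity gives $d^*-d(\mu)\le\|\nabla d(\mu)-n\|\operatorname{dist}(\mu,\hat M)$. Assumption 2 then yields
$$d^*-d(\mu)\le\tfrac2\sigma\|\nabla d(\mu)-n\|^2. \tag{1}$$

We measure error by
$$W(x,\mu)=[L(x,\mu)-d(\mu)]+[d^*-d(\mu)]\ \ge\ \tfrac\alpha2\|x-x^*(\mu)\|^2+\tfrac\sigma2\operatorname{dist}(\mu,\hat M)^2. \tag{2}$$
By Lemma 1, $W$ controls both the primal and the dual distance to the saddle points.

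## III. Asynchronous Optimization

### A. Primal-Dual Update Law

We regard the cloud as processor $0$, with block $z_0=\mu$, and agent $i$ as processor $i$, with block $z_i=x_i$. At time $k$, processor $i$ holds a vector $z^i(k)=(x^i(k),\mu^i(k))$ with blocks
$$z^i_j(k)=z_j(\tau^i_j(k)),\qquad 0\le\tau^i_j(k)\le k,\qquad\tau^i_i(k)=k .$$
We call $\tau^i_j(k)$ the *date* of the copy.

Agent $j\ne i$ is an *essential neighbor* of $i$, written $j\in\mathcal N_i$, if $\nabla_{x_i}L$ depends on $x_j$. Copies of other agents' states are never needed, and we treat them as current.

Processor $i$ updates at the times in a set $K^i$. The sets $K^i$ and the dates make up the *schedule*. The update law is that of Algorithm 2 in [1].

**Algorithm 1.** Start from $z(0)\in X\times M$, with stepsizes $\gamma,\rho>0$. At time $k$, set
$$x_i(k+1)=\Pi_{X_i}\big[x_i(k)-\gamma\nabla_{x_i}L(z^i(k))\big]\quad\text{if }k\in K^i,$$
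$$\mu(k+1)=\Pi_M\big[\mu(k)+\rho\big(g(x^0(k))-\beta\mu(k)\big)\big]\quad\text{if }k\in K^0.$$
All other blocks keep their values. △

### B. Epochs

**Definition 1.** A schedule *has epoch lengths* $(\ell_s)_{s\ge0}$ if there are times $a_{-1}=a_0=0<a_1<\cdots$ such that, during each epoch $[a_s,a_{s+1})$:

1. every processor updates at least once and at most $\ell_s$ times;
2. every copy used is dated $a_{s-1}$ or later. ◊

Every totally asynchronous schedule, meaning one with all $K^i$ infinite and all $\tau^i_j(k)\to\infty$, can be divided into epochs. Messages may be lost or reordered, and agents may hold different dual values.

**Definition 2.** For $B>0$, let
$$\eta(B)=\limsup_{S\to\infty}\frac1S\sum_{s<S}\ell_s\mathbf 1\{\ell_s>B\}.$$
The sequence $(\ell_s)$ is *uniformly integrable* if $\eta(B)\to0$ as $B\to\infty$. ◊

For example, let $\ell_s=1$ except when $s\ge2$ is a power of two. Taking $\ell_s=\lceil s/\log s\rceil$ at those indices gives a uniformly integrable sequence. Taking $\ell_s=s$ does not, although its averages are bounded.

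### C. Rounds and Cycles

Some of our results use the timing model of [1]. The cloud's updates divide time into *rounds* $[k_t,k_{t+1})$, during which its dual value is $\mu_t$. A *cycle* is an interval in which every agent updates and its new state, or a later one, reaches all its essential neighbors.

**Assumption 3.** There are infinitely many rounds, and the following hold.

a. Every agent uses $\mu_t$ throughout round $t$.

b. Dates are nondecreasing, and a copy replaced during round $t$ receives a date of $k_t$ or later.

c. The vector $x^c_t$ used by the cloud at the end of round $t$ consists of states dated after $\nu_t\ge1$ consecutive cycles of that round have been completed. ◊

## IV. Convergence of the Asynchronous Primal-Dual Method

Assumptions 1 and 2 hold throughout this section. Assumption 3 is imposed only where stated.

### A. Single-Epoch Estimate

In this subsection and the next, suppose that
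$$\rho M_g^2\le\gamma\alpha^2,\qquad\rho\sigma\le\gamma\alpha, \tag{3}$$
and put $\Lambda=2L_p\sqrt{N+1}$.

We first normalize the stepsizes. With $\lambda=\sqrt{\rho/\gamma}$, replace $(\mu,M,g,\beta,\sigma,\rho)$ by $(\mu/\lambda,M/\lambda,\lambda g,\lambda^2\beta,\lambda^2\sigma,\gamma)$. This preserves the iteration and the quantities $W$, $\rho M_g^2$ and $\rho\sigma$. In Lemma 2 and the proof of Theorem 1 we may therefore assume
$$\rho=\gamma,\qquad M_g\le\alpha,\qquad\beta\le\sigma\le\alpha .$$
Then $F=(\nabla_xL,-\nabla_\mu L)$ and $\nabla L$ are $2L_p$-Lipschitz on $X\times M$. Each processor $i$ updates by projecting $z_i-\gamma F_i(z^i)$.

Let $\delta_{k,i}=z_i(k+1)-z_i(k)$. With $k$ ranging over epoch $s$, define
$$p_s^2=\sum_i\Big(\sum_k\|\delta_{k,i}\|\Big)^2,\qquad G=\frac1\gamma\sum_{i,k}\|\delta_{k,i}\|^2,$$
and set $p_{-1}=0$. Write $z^-=z(a_s)$, $z^+=z(a_{s+1})$, $W^\pm=W(z^\pm)$ and $\chi=\|x^+-x^*(\mu^+)\|$.

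Let $\omega$ be the largest distance from $z^+$ to a vector whose $j$th block, for every $j$, is a value taken by $z_j$ during $[a_{s-1},a_{s+1}]$. Such vectors include $z^-$ and every $z^i(k)$ used in the epoch. The Cauchy–Schwarz and triangle inequalities give
$$p_s^2\le\gamma\ell_sG,\qquad\omega\le p_{s-1}+p_s. \tag{4}$$

**Lemma 2.** There is a vector $v$ such that $\chi\le\|v\|/\alpha$, $W^+\le5\|v\|^2/\sigma$, and
$$W^++\tfrac14G+\tfrac\gamma8\|v\|^2\le W^-+\gamma\ell_s\big(3\Lambda^2\omega^2+4M_g^2\chi^2\big). \tag{5}$$

*Proof:* At each update, $n_{k,i}=-\delta_{k,i}/\gamma-F_i(z^i(k))$ lies in the normal cone of the $i$th constraint set at $z_i(k+1)$. Hence $F_i(z^i(k))^T\delta_{k,i}\le-\|\delta_{k,i}\|^2/\gamma$. Also $\|F_i(z^+)-F_i(z^i(k))\|\le2L_p\omega$. Summing over the epoch gives
$$F(z^+)^T(z^+-z^-)\le-G+\Lambda\omega p_s .$$

The gradient of $W=L-2d+d^*$ equals $F$, apart from an extra term $2[g(x)-g(x^*(\mu))]$ in the dual block. Since $-2d$ is convex and $\nabla L$ is $2L_p$-Lipschitz,
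$$W^+-W^-\le\nabla W(z^+)^T(z^+-z^-)+L_p\|z^+-z^-\|^2\le-G+\big(\tfrac32\Lambda\omega+2M_g\chi\big)p_s .$$
Here we used $\|z^+-z^-\|\le\min\{\omega,p_s\}$. By (4) and Young's inequality,
$$W^++\tfrac12G\le W^-+\gamma\ell_s\big(\tfrac94\Lambda^2\omega^2+4M_g^2\chi^2\big). \tag{6}$$

Let $n_i$ be $n_{k,i}$ at processor $i$'s last update in the epoch. Then $n$ is normal to $X\times M$ at $z^+$. Put $v=F(z^+)+n$. We have $\|v\|\le\sqrt{G/\gamma}+\Lambda\omega$, so
$$\tfrac\gamma8\|v\|^2\le\tfrac14G+\tfrac14\gamma\Lambda^2\omega^2 .$$
Adding this to (6) proves (5).

Split $v$ into its primal part $v_x$ and dual part $v_0$. Strong convexity gives $\chi\le\|v_x\|/\alpha$ and $L(z^+)-d(\mu^+)\le\|v_x\|^2/(2\alpha)$. Moreover,
$$\|\nabla d(\mu^+)-n_0\|\le\|v_0\|+M_g\chi\le\sqrt2\,\|v\|.$$
Thus (1) gives $d^*-d(\mu^+)\le4\|v\|^2/\sigma$, and the bound on $W^+$ follows. ∎

### B. Overall Convergence Rates Without Dual Synchrony

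Define
$$B_1=\frac{\gamma\alpha^2}{64\rho M_g^2},\qquad B_2=\frac1{12\gamma\Lambda},\qquad K=\frac{\gamma\Lambda}{\rho\sigma},\qquad C=\log(15K)+\frac{\sqrt{N+1}}6 .$$

**Theorem 1.** Let (3) hold. On every schedule with epoch lengths $(\ell_s)$, and for every $S$, Algorithm 1 satisfies
$$W(z(a_S))\le W(z(0))\exp\Big(\sum_{s<S}\psi(\ell_s)\Big),$$
where
$$\psi(\ell)=\begin{cases}-\rho\sigma/81,&\ell\le\min\{B_1,B_2\},\\ 12\rho M_g^2\ell/\alpha,&B_1<\ell\le B_2,\\ C\ell/B_2,&\ell>B_2.\end{cases}$$

*Proof:* Let $V_s=W(z(a_s))+\Lambda p_{s-1}^2$, so that $V_0=W(z(0))$. It suffices to prove $V_{s+1}\le e^{\psi(\ell)}V_s$ for $\ell=\ell_s$.

If $\ell\le B_2$, then (4) gives $G/4\ge3\Lambda p_s^2$ and $3\gamma\ell\Lambda^2\omega^2\le\frac\Lambda2(p_{s-1}^2+p_s^2)$. So (5) implies
$$V_{s+1}+\Lambda p_s^2+\tfrac\gamma8\|v\|^2\le V_s+4\gamma\ell M_g^2\chi^2. \tag{7}$$

*Case 1: $\ell\le\min\{B_1,B_2\}$.* The last term of (7) is at most $\gamma\|v\|^2/16$. Using $\|v\|^2\ge\sigma W^+/5$ and $\gamma\sigma\le1/24$, we obtain
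$$V_{s+1}\le(1+\gamma\sigma/80)^{-1}V_s\le e^{-\gamma\sigma/81}V_s .$$

*Case 2: $B_1<\ell\le B_2$.* By (2), the last term of (7) is at most $yV_{s+1}$, where $y=8\gamma\ell M_g^2/\alpha\le1/3$. Hence $V_{s+1}\le V_s/(1-y)\le e^{3y/2}V_s$.

*Case 3: $u:=\ell/B_2>1$.* Let $\hat z$ be the saddle point nearest to $z^-$. Put
$$R_j(k)=\max_{a_{s-1}\le k'\le k}\|z_j(k')-\hat z_j\|,\qquad R(k)^2=\sum_jR_j(k)^2 .$$
Lemma 1 and (2) give $\|z^--\hat z\|^2\le6W^-/\sigma$. Therefore
$$R(a_s)^2\le(\|z^--\hat z\|+p_{s-1})^2\le12V_s/\sigma .$$

The point $\hat z$ is fixed by every update, and projections are nonexpansive. An update of processor $i$ at time $k$ thus raises $R_i$ by at most $2\gamma L_pR(k)$. The epoch contains at most $(N+1)\ell$ updates, so $R:=R(a_{s+1})$ satisfies
$$R^2\le e^{4\gamma L_p(N+1)\ell}R(a_s)^2\le12\,e^{u\sqrt{N+1}/6}\,V_s/\sigma .$$

Now $\omega\le2R$, $\chi\le\sqrt2R$ and $M_g\le\Lambda/2$. Since $K=\Lambda/\sigma\ge2$, inequality (5) gives
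$$W^++\tfrac14G\le V_s+\tfrac{14}{12}u\Lambda R^2\le15Ku\,e^{u\sqrt{N+1}/6}\,V_s .$$
By (4), $\Lambda p_s^2\le uG/12$, so $V_{s+1}\le u(W^++G/4)$. Finally, $u^2\le e^{2(u-1)}\le(15K)^{u-1}$. Together these give $V_{s+1}\le e^{Cu}V_s$. ∎

**Corollary 1.** Let $(\ell_s)$ be uniformly integrable. Choose the ratio $\rho/\gamma$ sufficiently small, and then choose $\gamma$ sufficiently small. On every schedule with these epoch lengths, $z(k)$ converges to a saddle point, and
$$W(z(a_S))=O\big(e^{-\rho\sigma S/100}\big).$$
The stepsizes depend only on the problem and on an upper bound for $\eta(B)$ that tends to zero.

*Proof:* From the definition of $\psi$,
$$\limsup_{S\to\infty}\frac1{\rho\sigma S}\sum_{s<S}\psi(\ell_s)\le-\frac1{81}+\Big(\frac1{81}+\frac{12M_g^2}{\alpha\sigma}\Big)\eta(B_1)+\Big(\frac1{81}+12CK\Big)\eta(B_2).$$
The numbers $B_1$, $K$ and $C$ depend on the stepsizes only through $\rho/\gamma$. A small ratio ensures (3) and makes the second term less than $10^{-3}$. With that ratio fixed, a small $\gamma$ does the same for the third term. The right side is then below $-1/100$.

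Thus $V_S=O(e^{-\rho\sigma S/100})$. The $p_s$ are therefore summable, so $z(k)$ converges, and its limit has $W=0$. ∎

The next corollary covers every problem and every schedule satisfying Assumption 3. It needs only a local counter and no new messages.

**Corollary 2.** Let Assumption 3 hold, and let each agent skip all but its first $b\ge1$ updates in each round. If
$$\gamma\le\frac1{12b\Lambda},\qquad\rho\le\gamma\min\Big\{\frac{\alpha^2}{64bM_g^2},\frac\alpha\sigma\Big\},$$
then $W(z(k_t))\le e^{-\rho\sigma t/81}\,W(z(0))$.

*Proof:* Each round contains a cycle and dates are nondecreasing, so the rounds are epochs with $\ell_s=b\le\min\{B_1,B_2\}$. Apply Theorem 1. ∎

**Remark 1.** Section VI of [1] exhibits oscillations caused by dual disagreement at particular stepsizes. Corollary 1 shows that smaller stepsizes remove such oscillations on any fixed schedule with uniformly integrable epoch lengths. The proofs also apply when $M$ is a product and the dual blocks are spread over $N_d$ processors, as in [4]. One replaces $N+1$ by $N+N_d$. ◊

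### C. Convergence for Arbitrary Epoch Lengths

We now allow arbitrarily many steps per round and drop (3). Let $\Delta=\max_i|\mathcal N_i|\le N-1$, and define
$$\alpha^*=\frac{\sqrt{\Delta+1}-1}2\,L_c,\qquad q=1-\gamma(\alpha-\alpha^*).$$
The following lemma replaces the contraction in [1, Proposition 2].

**Lemma 3.** Let $\gamma\le1/L_p$, $\mu\in M$ and $y\in X$. Then, for every agent $i$,
$$\big\|\Pi_{X_i}[y_i-\gamma\nabla_{x_i}L(y,\mu)]-x^*_i(\mu)\big\|\le q\max_{j\in\mathcal N_i\cup\{i\}}\|y_j-x^*_j(\mu)\| .$$

*Proof:* We may set $y_j=x^*_j(\mu)$ outside $\mathcal N_i\cup\{i\}$, since this changes neither side. Then $e=y-x^*(\mu)$ has at most $\Delta+1$ nonzero blocks. Integrating the Hessian gives
$$\nabla_xL(y,\mu)-\nabla_xL(x^*(\mu),\mu)=\big(\alpha I+H+\tfrac{L_c}2(I+A)\big)e,$$
where $H$ is block diagonal, $0\preceq H\preceq L_fI$ and $\|A\|\le1$. As $x^*(\mu)$ is fixed by the projected step, the left side of the claim is at most
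$$\big\|\big[(1-\gamma\alpha-\tfrac{\gamma L_c}2)I-\gamma H_{ii}\big]e_i\big\|+\tfrac{\gamma L_c}2\|e\| .$$
The bracketed matrix lies between $0$ and $(1-\gamma\alpha-\gamma L_c/2)I$. Also $\|e\|\le\sqrt{\Delta+1}\max_j\|e_j\|$. The claim follows. ∎

Let $D_t$ be the largest value of $\|x^i_j(k_t)-x^*_j(\mu_t)\|$ over agents $i$ and $j\in\mathcal N_i\cup\{i\}$.

**Lemma 4.** Let Assumption 3 hold, with $\gamma\le1/L_p$ and $\alpha>\alpha^*$. Then
$$\|x^c_t-x^*(\mu_t)\|\le\sqrt N\,q^{\nu_t}D_t,\qquad D_{t+1}\le q^{\nu_t}D_t+\frac{M_g}\alpha\|\mu_{t+1}-\mu_t\| .$$

*Proof:* Measure block errors from $x^*(\mu_t)$. By Lemma 3, Assumption 3b and induction on time, all states and essential copies in round $t$ have error at most $D_t$.

Suppose these errors are at most $q^lD_t$ from the end of cycle $l$ onward. Every later update then has error at most $q^{l+1}D_t$. Since dates are nondecreasing, all states and essential copies come from such updates once cycle $l+1$ has ended. Induction on $l$ gives the first inequality, and Lemma 1 then gives the second. ∎

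**Theorem 2.** Let the hypotheses of Lemma 4 hold. Let $\theta\in(0,1)$ satisfy $q^{\nu_t}\le\theta$ for all $t$, and let
$$\rho\le\min\Big\{\frac1{L_d},\ \frac{\alpha(1-\theta)}{4\theta\sqrt NM_g^2}\Big\}.$$
Put $E_t=\theta\sqrt NM_gD_t$ and $U_t=d^*-d(\mu_t)+\frac{2\rho}{1-\theta}E_t^2$. Then
$$U_t\le\Big(1+\frac1T\Big)^{-t}U_0,\qquad T=\frac{66}{\rho\sigma}+\frac2{1-\theta}.$$
Consequently, $\operatorname{dist}(\mu_t,\hat M)^2$ and $\|x^c_t-\hat x\|^2$ tend to zero at this rate.

*Proof:* Write $h_t=d^*-d(\mu_t)$ and $u=\|\mu_{t+1}-\mu_t\|/\rho$. By Lemma 4, the cloud uses $\nabla d(\mu_t)+e$ for some $e$ with $\|e\|\le E_t$. The vector
$$n=\nabla d(\mu_t)+e-(\mu_{t+1}-\mu_t)/\rho$$
is normal to $M$ at $\mu_{t+1}$. Since $\rho L_d\le1$, smoothness gives
$$h_{t+1}\le h_t-\tfrac\rho2u^2+\rho E_tu\le h_t-\tfrac\rho4u^2+\rho E_t^2 .$$
Lemma 4 and the bound on $\rho$ give $E_{t+1}\le\theta E_t+(1-\theta)u/4$. By convexity,
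$$E_{t+1}^2\le\theta E_t^2+(1-\theta)u^2/16 .$$
With $Y=u^2/8+E_t^2$, these inequalities imply $U_{t+1}\le U_t-\rho Y$ and $E_{t+1}^2\le Y$.

Next, $\|\nabla d(\mu_{t+1})-n\|\le2u+E_t\le\sqrt{33Y}$, so (1) gives $h_{t+1}\le66Y/\sigma$. Hence $U_{t+1}\le T\rho Y$, and $(1+1/T)U_{t+1}\le U_t$.

The last claim follows from Assumption 2 and
$$\|x^c_t-\hat x\|\le E_t/M_g+(M_g/\alpha)\operatorname{dist}(\mu_t,\hat M).\qquad∎$$

**Remark 2.** Let $\beta>0$. If each round has enough cycles that $q^{\nu_t}\le1/(1+4\sqrt N)$, then $\rho=1/L_d$ is allowed and $T\le69+66M_g^2/(\alpha\beta)$. The factor $q_d=(1-\rho\beta)^2+\rho^2$ in [1, Theorem 1] is always at least $1-\beta^2$. Besides removing the additive terms, Theorem 2 thus reduces the dependence of the number of dual updates on $\beta$ from $\beta^{-2}$ to $\beta^{-1}$. ◊

**Remark 3.** The threshold $\alpha^*$ does not depend on the block dimensions, and it can be far below what block diagonal dominance [5] requires. For $x_i\in\mathbb R^N$ and $c(x)=\frac{L_c}4\sum_{i<j}(x_{i,j}-x_{j,i})^2$, every off-diagonal Hessian block has norm $L_c/2$. With no other curvature, block dominance needs $\alpha>(N-1)L_c/2$, whereas $\alpha^*=(\sqrt N-1)L_c/2$. ◊

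## V. Non-Convergence Beyond These Conditions

One family of problems shows that both conditions of Section IV are sharp.

### A. A Family of Counterexamples

Let $N=r^2$ with $r\ge2$, and let $\zeta$ be a primitive $r$th root of unity. Index the agents by $\mathbb Z_r^2$, give them states in $\mathbb C\cong\mathbb R^2$, and define
$$Q_{(a,b),(a',b')}=\zeta^{(a+a')(b-b')}.$$
This is a complex Hadamard matrix of a known type (cf. [19]). It is Hermitian with unit diagonal, and summing first over $b'$ and then over $a'$ shows that $Q^2=NI$. Every row lists the numbers $\zeta^{uv}$, $(u,v)\in\mathbb Z_r^2$, in some order. Their sum is $r$.

Take
$$f_i=0,\qquad c(x)=\tfrac{L_c}4\,x^{\mathsf H}(I-Q/r)\,x,\qquad g\equiv-1 .$$
The Hessian of $c$ is $L_c$ times an orthogonal projection. The saddle point is $(0,0)$, and Assumption 2 holds because $d^*-d(\mu)\ge\mu$ on the compact set $M$. Put
$$\lambda=\alpha+\frac{L_c(r-1)}{2r},\qquad b=\frac{L_c}{2r\lambda},\qquad\kappa=b(N-1).$$
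Then $\nabla_{x_i}L=\lambda\big(x_i-b\sum_{j\ne i}Q_{ij}x_j\big)$, and
$$\kappa>1\iff\alpha<(r-1)L_c/2. \tag{8}$$
Let each $X_i$ be the disc of radius $1+2\kappa$. Start from $x_i(0)=1$ and $\mu(0)=0$. The dual variable then stays at zero.

Fix $\gamma\in(0,2/L_p)$, so that $|1-\gamma\lambda|<1$. In a *stage*, every agent takes $J$ steps with its copies held fixed. We choose $J$ so that $\varepsilon=(1-\gamma\lambda)^J\ge0$. While the projections are inactive, a stage maps
$$x_i\mapsto\varepsilon x_i+(1-\varepsilon)\,b\sum_{j\ne i}Q_{ij}x^i_j .$$
We use two kinds of stage. Both keep all agents' states equal to a common value $y$.

A *plain stage* starts with current copies. It multiplies $y$ by $1-(1-\varepsilon)\alpha/\lambda\in(0,1)$.

A run of *delayed stages* starts from a value $y_0$ with current copies. Let $y_n$ be the value after stage $n$, and put $y_n=y_0$ for $n<0$. Write $Q_{ij}=\zeta^{d_{ij}}$ with $1\le d_{ij}\le r$. In stage $n$, agent $i$ uses the value $y_{n-d_{ij}}$ of agent $j$. Each link has a constant delay in stages, so messages arrive in order. We obtain
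$$y_n=\varepsilon y_{n-1}+(1-\varepsilon)\,b\sum_{j\ne i}\zeta^{d_{ij}}y_{n-d_{ij}}, \tag{9}$$
and the right side does not depend on $i$.

No iterate in a plain stage exceeds the starting value in modulus. In a delayed stage, all iterates have modulus at most $1+2\kappa$ provided the earlier values $y_n$ of the run have modulus below $1$. We use delayed stages only in that situation, so the projections are indeed inactive.

**Lemma 5.** Let $P(w)=\varepsilon w+(1-\varepsilon)\,b\sum_{j\ne i}(\zeta w)^{d_{ij}}$. If $P(w_0)=1$ for some $|w_0|<1$, and $y_0\ne0$, then the solution of (9) satisfies $\limsup_n|y_n|^{1/n}\ge1/|w_0|$.

*Proof:* Taking differences in (9) gives
$$\sum_{n\ge1}(y_n-y_{n-1})w^n=\frac{(P(1)-1)\,y_0\,w}{1-P(w)} .$$
The number $P(1)$ is the plain-stage factor, so it is not $1$. Also $w_0\ne0$. The right side therefore has a pole at $w_0$, and the radius of convergence is at most $|w_0|$. ∎

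### B. Insufficient Regularization

**Theorem 3.** Let $N=r^2\ge4$ and $0<\alpha<(\sqrt N-1)L_c/2$. For the problem above, every $\gamma\in(0,2/L_p)$, every $\rho>0$ and every prescribed sequence $(\nu_t)$, some schedule satisfying Assumption 3 gives
$$\mu_t\in\hat M\quad\text{and}\quad\|x^c_t-\hat x\|\ge\sqrt N\qquad\text{for all }t .$$

*Proof:* When $\varepsilon=0$, the function $P(s/\zeta)=b\sum_{j\ne i}s^{d_{ij}}$ increases from $0$ to $\kappa$ on $[0,1]$. By (8), $P-1$ has a zero in the open unit disc. By Hurwitz's theorem it still has one for small $\varepsilon$, which we obtain by taking $J$ large and even.

In round $t$, run at least $\nu_t$ plain stages, and enough of them that $0<|y|<1$. Each is a cycle. Then run delayed stages until $|y|\ge1$ for the first time, which happens by Lemma 5. Finally, deliver all pending messages in order, bring all copies up to date, and let the cloud update. ∎

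Here $\Delta=N-1$, so the threshold equals $\alpha^*$. These schedules satisfy Assumptions 5 and 6 of [1]. For $\nu_t\to\infty$, the bound in [1, Theorem 2] would force $x^c_t\to\hat x$, so that bound fails here.

### C. Epoch Lengths That Are Not Uniformly Integrable

**Theorem 4.** Let $(\ell_s)$ be a sequence of positive integers that is not uniformly integrable, and let $\alpha>0$ and $\beta\ge0$. There is a four-agent problem with the following property. For every $\gamma\in(0,2/L_p)$ and $\rho>0$, some schedule with epoch lengths $(\ell_s)$ satisfies Assumption 3 and gives $x(k)\not\to\hat x$.

*Proof:* Choose $\eta_0>0$ with $\eta(B)\ge\eta_0$ for all $B$. Take $r=2$ and $L_c/\alpha$ large. After rescaling the objective and $\gamma$, we may assume
$$L_c=4,\qquad\alpha<\min\{1/2,\ \eta_0/60\}.$$
Then $\lambda=1+\alpha$, $b\ge2/3$ and $\gamma<1/2$. Take $J=\lceil3/\gamma\rceil\le4/\gamma$, so that $0\le\varepsilon<0.05$. Now
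$$P(w)=\varepsilon w+(1-\varepsilon)\,b\,(2w^2-w),\qquad P(-3/4)\ge1.15 .$$
Thus $P-1$ vanishes in $(-3/4,0)$. By Lemma 5, some $n\ge1$ has $|y_n/y_0|\ge(4/3)^n$. A *burst* consists of $n$ delayed stages, after which all copies are brought up to date. It uses $B=nJ$ updates per agent.

If $\ell_s>B$ and epoch $s$ begins with $|y|<1$, run $\lfloor\ell_s/B\rfloor$ bursts, stopping early if a stage ends with $|y|\ge1$. In every other epoch, take one synchronous step, which multiplies $y$ by $1-\gamma\alpha\ge e^{-2\gamma\alpha}$. End each epoch by refreshing all copies and updating the cloud. The value $y$ never vanishes.

Suppose only finitely many epochs end with $|y|\ge1$. Then every sufficiently late epoch with $\ell_s>B$ increases $\log|y|$ by at least
$$\frac{\ell_s}{2B}\,n\log\frac43\ge\frac{\gamma\ell_s}{30}.$$
After $S$ epochs we therefore have
$$\log|y|\ge\text{const}+\gamma\Big(\frac1{30}\sum_{s<S}\ell_s\mathbf 1\{\ell_s>B\}-2\alpha S\Big).$$
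The right side is unbounded above because $\eta(B)>60\alpha$. This contradicts the boundedness of $X$. Hence $|y|\ge1$ infinitely often. ∎

Corollary 1 and Theorem 4 together characterize the sequences of epoch lengths for which every problem admits convergent constant stepsizes in the range $\gamma<2/L_p$ used in [1].

## VI. Random Schedules

We now show that stationary ergodic networks meet the condition of Corollary 1, however heavy the tails of their delays. Let the schedule be indexed by $k\in\mathbb Z$. The algorithm starts at time $0$, and copies with negative dates are read from $z(0)$.

**Theorem 5.** Let Assumptions 1 and 2 hold. Suppose that the process
$$\big(\mathbf 1\{k\in K^i\},\ k-\tau^i_j(k)\big)_{i,j}$$
is stationary and ergodic, that dates are nondecreasing, and that each processor updates with positive probability. Then there are deterministic constant stepsizes for which $z(k)$ almost surely converges to a saddle point, geometrically in $k$.

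*Proof:* Let $A(k)$ be the least integer $A\ge1$ such that every processor updates in $[k-A,k)$ and every $\tau^i_j(k)\ge k-A$. This process is stationary, ergodic and almost surely finite. Hence $\pi_B=\mathbb P(A(0)>B)\to0$ as $B\to\infty$.

Let $a_{s+1}$ be the first $k>a_s$ with $k-A(k)\ge a_s$. It exists almost surely, since otherwise $A(k)\to\infty$. Because dates are nondecreasing, these times define epochs with $\ell_s=a_{s+1}-a_s$.

For $a_s<k<a_{s+1}$ we have $A(k)>k-a_s$. So, for an integer $B\ge1$, at least half the times in an epoch longer than $2B$ have $A(k)>B$. By the ergodic theorem,
$$\sum_{s<S}\ell_s\mathbf 1\{\ell_s>2B\}\le(2\pi_B+o(1))\,a_S .$$
Choose $B_0$ with $\pi_{B_0}<1/4$. Eventually $a_S\le2B_0S+a_S/2$, that is, $a_S\le4B_0S$. It follows that $\eta(2B)\le8B_0\pi_B$ almost surely.

This bound is deterministic and tends to zero, so Corollary 1 applies. Its proof shows that $p_s$ decays geometrically in $s$. Since $a_S=O(S)$, convergence is geometric in $k$. ∎

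**Remark 4.** The routing problem in [1, Section VII] has strongly convex local costs, box constraints and affine $g$. We may write its local costs as convex functions plus $\frac\alpha2\|x_i\|^2$ and take $\beta=0$. By Proposition 1 and Theorem 5, Algorithm 1 with suitable stepsizes then solves the original, unregularized problem exactly. ◊

## VII. Conclusion

The asynchronous primal-dual algorithm of [1] was shown to converge exactly and geometrically under either of two conditions. The first is uniform integrability of the epoch lengths, which needs no dual synchrony and is necessary for a guarantee covering all problems. The second is $\alpha>\alpha^*$, which allows arbitrary epoch lengths when the dual variable is synchronized. The stepsizes in the first result depend on the tail of the epoch lengths, and our constants are conservative. For the second, the boundary case $\alpha=\alpha^*$ and the exact threshold when $\Delta+1$ is not a square remain open.
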